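# Convexity, Misspecification, and Exact Risk Bounds

Claude

*Autonomous unpublished manuscript*

The ψ-transform of Bartlett, Jordan, and McAuliffe converts excess surrogate risk into excess classification risk. When it or its $\mathcal H$-consistency refinements are applied to a misspecified model, they use only the value of the surrogate risk. We give a stronger transform for convex function classes, which also uses the fact that a near-minimizer cannot be improved by a short step within the class. The new bound contains the ψ-transform bound, and for convex losses it is optimal for each nonatomic distribution separately. We then find, in closed form and for every convex classification-calibrated loss, the worst-case ratio between the risk of a surrogate minimizer and that of a binary classifier contained in a linear model. The ratio is 2 for least squares and 3 for logistic regression, and it falls to 5/4 and 2 when the threshold is tuned. For least squares with a tuned threshold, the previous bound was 2. A margin version closes a factor-of-two gap in the known optimality of the hinge loss.

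KEY WORDS: Agnostic learning; Approximation error; Convex optimization; Least squares; Logistic regression; Surrogate loss.

## 1. INTRODUCTION

A tractable classification method usually relies on convexity twice: it minimizes a convex loss, and it does so over a convex class. The statistical effect of the first choice is well understood when the class is rich enough to fit the conditional distribution of the label. In this article we show that the second choice gives stronger guarantees when it is not.

Let $(X,Y)\in\mathcal X\times\{\pm1\}$ have distribution $P$. A function $f$ has risk $R(f)=P(\operatorname{sign}f(X)\ne Y)$ and, for a loss $\phi\ge0$, it has $\phi$-risk $R_\phi(f)=\mathbf E\phi(Yf(X))$. Write $R^*$ and $R_\phi^*$ for the infima over measurable $f$. Extending work of Zhang (2004), Bartlett, Jordan, and McAuliffe (2006, thm. 1) identified the largest function $\psi$ such that, for all $P$ and $f$,

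$$\psi\big(R(f)-R^*\big)\le R_\phi(f)-R_\phi^*. \tag{1}$$

If $f$ is chosen from a class $\mathcal F$, the right side is the sum of the *estimation error*

$$\mathcal E_{\mathcal F}(f)=R_\phi(f)-\inf_{g\in\mathcal F}R_\phi(g)$$

and an approximation error, which does not decrease with the sample size.

Steinwart (2007) extended (1) to general pairs of losses. Its principal refinements for restricted classes are the $\mathcal H$-consistency bounds of Awasthi, Mao, Mohri, and Zhong (2022); see also Mao, Mohri, and Zhong (2024) and Mohri and Zhong (2026). These replace the approximation error by a minimizability gap, which accounts for the values that the class can take at each point. Like (1), they treat a minimizer over $\mathcal F$ as they would any other function with the same range and the same $\phi$-risk.

We show that for every convex class $\mathcal F$, every set of comparators $\mathcal G\subseteq\mathcal F$, and every $f\in\mathcal F$,

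$$\Psi_{\mathcal G}\big(R(f)-R^*\big)\le\mathcal E_{\mathcal F}(f). \tag{2}$$

The transform $\Psi_{\mathcal G}$ has a variational formula involving a step length $t\in[0,1]$, and the choice $t=1$ already yields (1). For convex $\phi$, the bound (2) cannot be improved using only $P$, finitely many comparators, and the range of the class.

Short steps answer a question that has been studied for particular losses: if the model contains a good classifier, how much worse can the surrogate minimizer be? For least squares, Kalai, Klivans, Mansour, and Servedio (2008) obtained a factor of 8, and Heidari and Szpankowski (2021) obtained a factor of 2 for an algorithm that tunes the threshold. We show that the exact factor for that algorithm is 5/4. For a comparator of size $B$ with margin error $\nu$, Ben-David, Loker, Srebro, and Sridharan (2012) gave the upper bound $(B+1)\nu$ for the hinge loss and the lower bound $\min\{(B+1)\nu/2,1/2\}$ for all convex losses. We show that the upper bound is the right one. Both conclusions are instances of a single formula.

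Section 2 defines the transform and proves (2) and its optimality. Section 3 derives the sharp constants. Section 4 applies them to empirical minimization, and Section 5 concludes. The lemmas are proved in the Appendix.

## 2. RELATING EXCESS RISK TO ESTIMATION ERROR

### 2.1 Setup

All functions are measurable, and $\operatorname{sign}(0)=-1$. Let $\eta(x)=P(Y=1\mid X=x)$. For $\eta\in[0,1]$ and $\alpha\in\mathbb R$, put

$$C_\eta(\alpha)=\eta\phi(\alpha)+(1-\eta)\phi(-\alpha),\qquad H(\eta)=\inf_\alpha C_\eta(\alpha),$$

$$r_\eta(\alpha)=|2\eta-1|\,\mathbb 1[\operatorname{sign}\alpha\ne\operatorname{sign}(2\eta-1)].$$

Then $R(f)-R^*=\mathbf E\,r_{\eta(X)}(f(X))$ and $R_\phi^*=\mathbf EH(\eta(X))$.

Besides (1), we use two facts from Bartlett et al. (2006). The function $\psi$ is convex, continuous, and nondecreasing on $[0,1]$. A convex $\phi$ is *classification-calibrated* exactly when $\phi'(0)$ exists and is negative.

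To allow for range constraints, fix nonempty closed intervals $I(x)\subseteq\mathbb R$ with measurable, possibly infinite, endpoints. Call $f$ *admissible* if $f(x)\in I(x)$ for all $x$ and $R_\phi(f)<\infty$. Let $\bar\theta$ be the supremum of $R(f)-R^*$ over admissible $f$.

### 2.2 The Transform and Its Optimality

**Definition 1.** For admissible $g$, $\lambda\ge0$, and $t\in[0,1]$, let

$$k_{\lambda,t,g}(x)=\sup_{\alpha\in I(x)}\Big\{\lambda r_{\eta(x)}(\alpha)+C_{\eta(x)}\big((1-t)\alpha+tg(x)\big)-C_{\eta(x)}(\alpha)\Big\}.$$

For a nonempty set $\mathcal G$ of admissible functions, define

$$\Psi_{\mathcal G}(\theta)=\sup\big\{\lambda\theta-\mathbf Ek_{\lambda,t,g}(X):\lambda\ge0,\ t\in[0,1],\ g\in\mathcal G\big\}.$$

The choice $\alpha=g(x)$ shows that $k_{\lambda,t,g}\ge0$. This function is measurable when $\phi$ is convex (Lemma 1); in general, $\mathbf E$ may be read as outer expectation. The transform $\Psi_{\mathcal G}$ is convex and nondecreasing.

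**Theorem 1.**

1. Let $\phi$ be any nonnegative loss and $P$ any distribution. For every convex class $\mathcal F\supseteq\mathcal G$ and every admissible $f\in\mathcal F$,
$$\Psi_{\mathcal G}\big(R(f)-R^*\big)\le\mathcal E_{\mathcal F}(f).$$

2. For all $\theta\in[0,1]$,
$$\Psi_{\mathcal G}(\theta)\ge\psi(\theta)-\Big(\inf_{g\in\mathcal G}R_\phi(g)-R_\phi^*\Big).$$

3. Suppose that $\phi$ is convex, the marginal $P_X$ is nonatomic, and $\mathcal G$ is the convex hull of finitely many admissible functions. For every $0\le\theta<\bar\theta$ and $\epsilon>0$, there is an admissible $f$ with $R(f)-R^*\ge\theta$ such that $\mathcal F=\operatorname{co}(\mathcal G\cup\{f\})$ satisfies
$$\Psi_{\mathcal G}(\theta)\le\mathcal E_{\mathcal F}(f)\le\Psi_{\mathcal G}(\theta)+\epsilon.$$

Parts 1 and 2, with $I\equiv\mathbb R$ and $\mathcal G$ the set of all admissible functions, give (1). The tightness of (1) is witnessed by a specially chosen distribution, whereas part 3 holds for the given one.

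Part 3 also settles the comparison with later bounds. An $\mathcal H$-consistency bound is proved pointwise, and once its minimizability gaps are written out it takes the form

$$R_\phi(f)\ge L\big(R(f)-R^*\big)\quad\text{for all admissible }f, \tag{3}$$

where $L$ is nondecreasing and depends on $P$ and $I$. The low-noise bound of Bartlett et al. (2006, thm. 3) has this form too. Applied to a single comparator $g$, part 3 gives $\Psi_{\{g\}}(\theta)\ge L(\theta)-R_\phi(g)$. Hence, for convex $\phi$, nonatomic $P_X$, and $\theta<\bar\theta$, the bound (2) is at least as strong as every inequality of the form (3). Examples 3 and 4 exhibit gains by unbounded factors.

Moving toward a comparator is the standard optimality argument on a convex set. It underlies the fast rates of Lee, Bartlett, and Williamson (1996), and Ji, Ahn, Awasthi, Kale, and Karp (2022) used first-order conditions to study logistic regression for halfspaces. Theorem 1 determines everything that this argument implies about classification risk. Its proof uses the following lemma.

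**Lemma 1.** If $\phi$ is convex, then $k_{\lambda,t,g}$ is measurable and

$$\mathbf Ek_{\lambda,t,g}(X)=\sup_{f\text{ admissible}}\big\{\lambda(R(f)-R^*)+R_\phi((1-t)f+tg)-R_\phi(f)\big\}.$$

We also need two classical results. The first is the minimax theorem (Fan 1953): $\inf_\pi\max_\kappa=\max_\kappa\inf_\pi$ for a real function that is affine in $\pi$ on a convex set, and concave and continuous in $\kappa$ on a compact convex set. The second is due to Dvoretzky, Wald, and Wolfowitz (1951). Given a nonatomic distribution, finitely many integrable functions $q$, and a probability vector $(\pi_1,\dots,\pi_l)$, there is a partition $A_1,\dots,A_l$ with $\mathbf E[q\mathbb 1_{A_i}]=\pi_i\mathbf Eq$ for each $q$ and $i$.

*Proof of Theorem 1.* For part 1, put $\alpha=f(x)$ in Definition 1 and integrate:

$$\lambda(R(f)-R^*)+R_\phi((1-t)f+tg)\le\mathbf Ek_{\lambda,t,g}(X)+R_\phi(f).$$

The claim follows because $(1-t)f+tg\in\mathcal F$.

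For part 2, let $\psi^*(\lambda)=\sup_{\theta\in[0,1]}(\lambda\theta-\psi(\theta))$. On a one-point space, (1) says that $\psi(r_\eta(\alpha))\le C_\eta(\alpha)-H(\eta)$. Therefore

$$k_{\lambda,1,g}(x)\le\psi^*(\lambda)+C_{\eta(x)}(g(x))-H(\eta(x)).$$

Integrate, and use $\sup_{\lambda\ge0}(\lambda\theta-\psi^*(\lambda))=\psi(\theta)$.

In part 3 the first inequality follows from part 1. For the second, let $\mathcal G=\operatorname{co}\{g_1,\dots,g_p\}$. For a probability vector $\kappa=(\kappa_0,\dots,\kappa_p)$ and admissible $f$, put

$$d_f(x,\kappa)=C_{\eta(x)}(f(x))-C_{\eta(x)}\Big(\kappa_0f(x)+\sum_{i\ge1}\kappa_ig_i(x)\Big).$$

This is concave and continuous in $\kappa$, and it is dominated by the integrable function $C_\eta(f)+\sum_iC_\eta(g_i)$. So $\Delta(f,\kappa)=\mathbf Ed_f(X,\kappa)$ is concave and continuous in $\kappa$. Its maximum is the estimation error of $f$ in $\operatorname{co}(\mathcal G\cup\{f\})$.

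Extend $\Delta(f,\kappa)$ and $r(f)=R(f)-R^*$ by averaging to finitely supported distributions $\pi$ on the admissible functions. Define

$$V(\theta')=\inf\Big\{\max_\kappa\Delta(\pi,\kappa):r(\pi)\ge\theta'\Big\}.$$

The function $V$ is nonnegative, convex, nondecreasing, and finite on $(-\infty,\bar\theta)$. It thus has a subgradient $\lambda\ge0$ at $\theta$, and every $\pi$ satisfies

$$\max_\kappa\Delta(\pi,\kappa)\ge V(r(\pi))\ge V(\theta)+\lambda(r(\pi)-\theta).$$

By the minimax theorem, there is a single $\kappa$ such that

$$\lambda r(f)-\Delta(f,\kappa)\le\lambda\theta-V(\theta)\quad\text{for all admissible }f.$$

Write $t=1-\kappa_0$ and $\sum_{i\ge1}\kappa_ig_i=tg$ with $g\in\mathcal G$. Lemma 1 gives $\mathbf Ek_{\lambda,t,g}\le\lambda\theta-V(\theta)$, and hence $V(\theta)\le\Psi_{\mathcal G}(\theta)$.

It remains to replace a mixture by one function. Choose $\pi$, with masses $\pi_i$ at $f_i$, such that $r(\pi)\ge\theta$ and $\max_\kappa\Delta(\pi,\kappa)\le V(\theta)+\epsilon/2$. By dominated convergence, some $\delta>0$ has

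$$\sum_i\mathbf E\sup_{\|\kappa-\kappa'\|\le\delta}|d_{f_i}(X,\kappa)-d_{f_i}(X,\kappa')|\le\epsilon/2. \tag{4}$$

Apply the partition theorem to the functions $r_\eta(f_i)$ and $d_{f_i}(\cdot,\kappa)$, with $\kappa$ in a finite $\delta$-net, and let $f=\sum_if_i\mathbb 1_{A_i}$. Then $f$ is admissible, $r(f)=r(\pi)$, and $\Delta(f,\kappa)=\Delta(\pi,\kappa)$ on the net. By (4), $\max_\kappa\Delta(f,\kappa)\le V(\theta)+\epsilon$. ∎

**Example 1 (Quadratic loss).** Let $\phi(\alpha)=(1-\alpha)^2$, $I\equiv\mathbb R$, and $\mu=2\eta-1$. Completing the square gives

$$k_{\lambda,t,g}=\frac{t}{2-t}(g-\mu)^2+\Big(\lambda|\mu|-t(2-t)\big(\mu_t\operatorname{sign}\mu\big)_+^2\Big)_+,\qquad\mu_t=\frac{\mu+(1-t)g}{2-t}.$$

After division by $t(2-t)$, the approximation term $(g-\mu)^2$ has weight $(2-t)^{-2}$. As $t$ decreases from 1 to 0, this weight falls from 1 to 1/4, while $\mu_t$ moves only halfway from $\mu$ to $g$.

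## 3. SHARP BOUNDS IN TERMS OF THE ERROR OF A COMPARATOR

Suppose now that all we know about $g$ is that $|g|\le B$ and that its *margin error* is $\nu(g)=P(Yg(X)<1)$. If $g$ takes values in $\{\pm1\}$, we may take $B=1$, and $\nu(g)=R(g)$. We treat the sign rule and the best threshold together, writing

$$R_0(f)=R(f),\qquad R_1(f)=\inf_{c\in\mathbb R}R(f-c).$$

### 3.1 The Constants

**Assumption A.** The loss $\phi\ge0$ is convex and classification-calibrated, and $B\ge1$. If $B>1$, then $\phi$ is nonincreasing.

Let $m>0$ be the smallest minimizer of $\phi$. If there is none, set $m=\infty$ and $1/m=0$. With $\phi'_+$ the right derivative, put

$$W(\alpha)=\max\{0,-\phi'_+(\alpha)\},\qquad u(\alpha)=(1-\alpha/m)W(\alpha).$$

Both functions are nonnegative, nonincreasing, right-continuous, and continuous at 0. They are positive exactly on $(-\infty,m)$ and tend to 0 at $+\infty$.

**Definition 2.** For $j\in\{0,1\}$ and $s\ge0$, let

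$$U_j(s)=u(-s)+ju(s),\qquad N_j(s)=(B+1)W(-s)-U_j(s),$$

and define

$$\rho_j=1+\frac{\sup_{s\ge0}N_j(s)}{\inf_{s\ge0}U_j(s)}.$$

The denominator is at least $W(0)>0$. The numerator is at least $N_j(0)=(B-j)W(0)\ge0$.

**Theorem 2.** Let Assumption A hold, and fix $j\in\{0,1\}$.

1. Suppose that $\rho_j<\infty$. There are $C,\tau_0>0$ and a function $\omega$ with $\omega(\tau)\to0$ as $\tau\to0$, all depending only on $\phi$ and $B$, for which the following holds. Let $P$ be any distribution, let $|g|\le B$, and let $\mathcal F$ be a convex class containing the positive multiples of $g$. Then, for all $f\in\mathcal F$ and $0<\tau\le\tau_0$,
$$R_j(f)\le(\rho_j+\omega(\tau))\,\nu(g)+C\,\mathcal E_{\mathcal F}(f)/\tau.$$
In particular, every minimizer of $R_\phi$ over $\mathcal F$ has $R_j(f)\le\rho_j\nu(g)$. If $\phi$ has a Lipschitz derivative on $(-2m,m)$, then
$$R_j(f)\le\rho_j\nu(g)+C\Big(\sqrt{\nu(g)\mathcal E_{\mathcal F}(f)}+\mathcal E_{\mathcal F}(f)\Big). \tag{5}$$

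2. Let $\mathcal F$ be the affine functions on $\mathbb R\times[-B,B]$, and let $g(x)=x_2$. For every $\rho<\rho_j$ and every sufficiently small $\nu>0$, there is a finitely supported $P$ with $\nu(g)=\nu$ under which a minimizer $f$ of $R_\phi$ over $\mathcal F$ has $R_j(f)\ge\rho\nu$.

3. The constants have the following properties:

   a. $\rho_j<\infty$ if and only if $\phi$ attains its minimum or is Lipschitz.

   b. $\rho_j\ge(B+1)/(1+j)$, with equality for the hinge loss.

   c. For $B=1$, $\rho_1=1$ if and only if $m<\infty$ and $\phi$ is affine on $[-m,m]$.

Table 1 is obtained by substitution in Definition 2.

*Table 1. Sharp Constants for Five Loss Functions*

| Loss | $\phi(\alpha)$ | $\rho_0$ (sign rule) | $\rho_1$ (best threshold) |
|---|---|---|---|
| Hinge | $(1-\alpha)_+$ | $B+1$ | $(B+1)/2$ |
| Logistic | $\ln(1+e^{-\alpha})$ | $2B+1$ | $B+1$ |
| Quadratic, $B=1$ | $(1-\alpha)^2$ | $2$ | $5/4$ |
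| Truncated quadratic | $(1-\alpha)_+^2$ | $1+(B+1)^2/4$ | $(B+1)/2+(B+1)^2/16$ if $B\le3$; $1+(B+1)^2/8$ if $B\ge3$ |
| Exponential | $e^{-\alpha}$ | $\infty$ | $\infty$ |

Some of the upper bounds in the table have precedents. The first hinge entry is that of Ben-David et al. (2012). The second follows from the random threshold argument of Kalai et al. (2008), a device that we also use. The value 2 for the quadratic loss appears in Heidari and Szpankowski (2021). The logistic value $\rho_1=2$ at $B=1$ corresponds to the critical correlation 1/2 found for multiaccurate predictors by Casacuberta, Gopalan, Kanade, and Reingold (2025). Part 3c is akin to a result of Kitagawa, Sakaguchi, and Tetenov (2021), who singled out the hinge loss when only the prediction set is constrained.

The upper bound rests on two lemmas, both under Assumption A. The first bounds the gain from a short step.

**Lemma 2.** Let $0<\tau<m$, $z\in\mathbb R$, and $|w|\le B$. Put $z'=(1-\tau/m)z+\tau w$ and $\tilde\tau=\tau/(1-\tau/m)$. Then

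$$\phi(z)-\phi(z')\ge\tilde\tau\,W(z')(w-z'/m).$$

The second compares this gain with a probability of error. Suppose that $\rho_j<\infty$. Write $D=\inf U_j$, $N=\sup N_j$, and $K=D+N$, so that $\rho_j=K/D$. Since $U_j(s)\ge(B+1)W(-s)-N$ for all $s\ge 0$,

$$K\ge(B+1)W(0). \tag{6}$$

For $h=\tau B<m$, define

$$D_\tau=\inf_{s\ge0}\{u(h-s)+ju(h+s)\},$$

$$K_\tau=\max\Big\{(B+1)W(-h),\ K+\frac{2h}{m}W(-mB-2h)\Big\},$$

where the last product is 0 if $m=\infty$. Note that $0<u(h)\le D_\tau\le D$. Let $e_0(\zeta)=\mathbb 1[\zeta\le0]$. For $j=1$ and $\zeta\ge0$, let

$$e_1(\zeta)=\min\{1/2,\ u(\zeta+h)/D_\tau\},\qquad e_1(-\zeta)=1-e_1(\zeta).$$

The two formulas agree at 0 because $D_\tau\le2u(h)$.

**Lemma 3.**

1. If $|z'-\zeta|\le h$ and $|w|\le B$, then
$$D_\tau e_j(\zeta)\le W(z')(w-z'/m)+K_\tau\mathbb 1[w<1].$$

2. As $\tau\to0$, $D_\tau\to D$ and $K_\tau\to K$. Both differences are $O(\tau)$ if $\phi'$ is Lipschitz on $(-2m,m)$.

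*Proof of Theorem 2.* For part 1, fix $\tau_0<m/B$ and assume, as we may, that $R_\phi(f)<\infty$. Put $z=Yf(X)$, $w=Yg(X)$, and $\zeta=(1-\tau/m)z$. The lemmas give

$$\tilde\tau\big(D_\tau e_j(\zeta)-K_\tau\mathbb 1[w<1]\big)+\phi(\zeta+\tau w)\le\phi(z). \tag{7}$$

We claim that $\mathbf E\phi(\zeta+\tau w)\ge\inf_{\mathcal F}R_\phi$. If $m<\infty$, this holds because $\zeta+\tau w$ is the margin of a convex combination of $f$ and $mg$. If $m=\infty$, then $(1-t)f+\tau g\in\mathcal F$ for $0<t<1$, and we let $t\to0$ in

$$R_\phi((1-t)f+\tau g)\le(1-t)R_\phi(f+\tau g)+tR_\phi(\tau g).$$

Integrating (7) and using $\tilde\tau\ge\tau$, we obtain

$$D_\tau\,\mathbf Ee_j(\zeta)\le K_\tau\nu(g)+\mathcal E_{\mathcal F}(f)/\tau.$$

Clearly $R_0(f)\le\mathbf Ee_0(\zeta)$. For $j=1$, let $T$ be an independent symmetric random variable with $\Pr(T>s)=e_1(s)$ for $s\ge0$. For $0<\gamma<1$, the rule $\operatorname{sign}((1-\tau/m)f-\gamma T)$ errs, given $(X,Y)$, with probability at most $\Pr(\gamma T\ge\zeta)$. This tends to $e_1(\zeta)$ as $\gamma\uparrow1$, so $R_1(f)\le\mathbf Ee_1(\zeta)$ by dominated convergence.

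The first bound follows with $\omega(\tau)=K_\tau/D_\tau-\rho_j$ and $C=1/u(\tau_0B)$. In the Lipschitz case $\omega(\tau)=O(\tau)$, and optimizing over $\tau\le\tau_0$ gives (5) with a larger $C$.

For part 2, we specify a law for a pair $(z,w)$, let $Y$ be an independent uniform sign, and put $X=(Yz,Yw)$. Then $f(x)=x_1$ has margin $z$ and $g$ has margin $w$. Suppose that $-W(z)$ is a subgradient of $\phi$ at every atom $z$, and that

$$\mathbf E[W(z)z]=\mathbf E[W(z)w]=0. \tag{8}$$

Since also $\mathbf E[W(z)Y]=0$, the subgradient inequality shows that $f$ minimizes $R_\phi$ over the affine functions.

Choose $s>0$ and $0<\sigma<m$ with $1+N_j(s)/U_j(\sigma)>\rho$. The restriction on $\sigma$ is harmless, because $u(-\sigma)$ is nondecreasing in $\sigma$ and $u(\sigma)\to0$ as $\sigma\uparrow m$. If $B=1$, we may take $s<m$, since $N_j\le0$ on $[m,\infty)$. If $B>1$, we may take $N_j(s)>0$. For $0<b<m$, assign the following masses and then normalize:

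| $(z,w)$ | $(-s,-B)$ | $(s,1)$ | $(-\sigma,1)$ | $(\sigma,1)$ | $(b,1)$ |
|---|---|---|---|---|---|
| Mass | $1$ | $j$ | $q$ | $jq$ | $M$ |

Here

$$q=\frac{(B-s/b)W(-s)-j(1-s/b)W(s)}{(1+\sigma/b)W(-\sigma)+j(1-\sigma/b)W(\sigma)},$$

$$M=\frac{s\big(W(-s)-jW(s)\big)+q\sigma\big(W(-\sigma)-jW(\sigma)\big)}{bW(b)}.$$

As $b\uparrow m$, $q\to N_j(s)/U_j(\sigma)$, and eventually $q,M\ge0$ and $1+q>\rho$. The choice of $q$ gives $\mathbf E[W(z)(w-z/b)]=0$, and that of $M$ gives $\mathbf E[W(z)z]=0$. Thus (8) holds. The subgradient condition holds because either every atom has $z<m$ or $\phi$ is nonincreasing.

Only the first atom is a margin error of $g$. For $j=0$, the function $f$ errs on mass $1+q$. For $j=1$, conditionally on either the first or the second pair of columns, $f(X)$ is independent of $Y$. So any rule based on $f(X)$ errs on half the mass of each pair, which again totals $1+q$. In both cases $R_j(f)\ge(1+q)\nu(g)$.

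It remains to reach every smaller value of $\nu$. If $m<\infty$, add mass at $(m,1)$, where $-W(m)=0$ is a subgradient. If $m=\infty$, then $N_j$ is nondecreasing, so we may assume that $W(-s)>jW(s)$. Then $M\to\infty$ as $b\to\infty$, because $bW(b)\le2(\phi(b/2)-\phi(b))\to0$. Mixtures of the laws for two values of $b$ preserve both (8) and the count of errors, and they give all intermediate values of $\nu$.

For part 3a, if $m<\infty$ then $N_j(s)\le(B-s/m)W(-s)\le BW(-mB)$. If $m=\infty$, then $\sup N_j=B\sup W$. Part 3b follows from (6), the bound $D\le U_j(0)=(1+j)W(0)$, and Table 1. For part 3c, $N_1(s)=(1-s/m)(W(-s)-W(s))$ for $s<m$, and $N_1(s)\le0$ otherwise. So $\rho_1=1$ exactly when $W$ is constant on $(-m,m)$. This forces $m<\infty$, since $\phi\ge0$. ∎

For $j=0$, averaging (7) over $Y$ given $X$ bounds the function $k$ of Definition 1 with $\lambda=\tilde\tau D_\tau$ (in the limit $t\to0$ if $m=\infty$). So for $I\equiv\mathbb R$ and $\mathcal G=\{ag:a>0\}$, the proof yields an explicit estimate of the transform,

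$$\Psi_{\mathcal G}(\theta)\ge\tilde\tau\big(D_\tau(\theta+R^*)-K_\tau\nu(g)\big).$$

The construction for $j=0$ does not use monotonicity of $\phi$. Taking $s=\sigma\to0$ in it gives $q\to B$ and $M\to0$. Hence, for every convex classification-calibrated loss and every $0<\nu<1/(B+1)$, a minimizer can have risk arbitrarily close to $(B+1)\nu$. The hinge loss is therefore exactly optimal, and not only within a factor of two.

### 3.2 Examples

**Example 2 (Least squares).** For the quadratic loss the constants can be made explicit, and the classifier need only be close to the class. Let $\mathcal F\subseteq L_2(P)$ be convex, let $g_0$ take values in $\{\pm1\}$, and let $\delta=\inf_{g\in\mathcal F}\|g-g_0\|_2$. For $f\in\mathcal F$, put

$$S=\Big(\sqrt{R(g_0)}+\delta+\sqrt{\mathcal E_{\mathcal F}(f)}\Big)^2.$$

Then

$$R_0(f)\le R(g_0)+S,\qquad R_1(f)\le\tfrac34R(g_0)+\tfrac12S. \tag{9}$$

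To see this, let $f^*$ be the projection of $Y$ on the closure of $\mathcal F$. Every $g\in\mathcal F$ has $\langle Y-f^*,g-f^*\rangle\le0$. It follows that $\|f-f^*\|_2^2\le\mathcal E_{\mathcal F}(f)$ and $\|f^*-(Y+g)/2\|_2\le\|Y-g\|_2/2$. With $z=Yf(X)$ and $w=Yg_0(X)$, the triangle inequality gives

$$\mathbf E[(1-z)^2;w=1]+\mathbf E[z^2;w=-1]=\|f-(Y+g_0)/2\|_2^2\le S.$$

This implies the first bound. For the second, draw the threshold from the density $(1-|c|)_+$. The error probability at margin $z$ is $e(z)=(1-z)_+^2/2$ for $z\ge0$, and $e(z)=1-e(-z)$ for $z<0$. For all $z$, it satisfies both $e(z)\le(1-z)^2/2$ and $e(z)\le3/4+z^2/2$. On $[-1,0]$ these read $z^2\ge0$ and $(z+1/2)^2\ge0$, and elsewhere they are immediate. Use the first when $w=1$ and the second when $w=-1$.

The factor 5/4 in (9) is sharp for polynomial regression of every degree $d\ge1$, even when the comparator is a single coordinate. In the construction above, take $B=j=1$, $s=b/2$, and $\sigma=0$, which is permitted when $j=1$. Then $q=b/4$ and $gf\in\{0,b/2,b\}$. So we can write $f=b(2g+\chi_1+\chi_2)/4$ with signs $\chi_1,\chi_2$, assigned in random order when they differ. The residual $Y-f$ is orthogonal to $1$, $g$, and $f$, and hence, by symmetry, to each $\chi_i$.

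Now let the covariate consist of $g$ and two blocks of $d$ signs, drawn independently and uniformly subject to having products $\chi_1$ and $\chi_2$. Every multilinear monomial of degree at most $d$, other than $1,g,\chi_1,\chi_2$, meets some block in a nonempty proper subset. It therefore has mean zero given $(Y,g,\chi_1,\chi_2)$. Thus $f$ is the degree-$d$ least squares fit, and $R_1(f)\ge(1+b/4)R(g)$, with $b<1$ arbitrary.

**Example 3 (Logistic loss).** Let $P_X$ be nonatomic and let $Y$ be a function of $X$. Let $g$ take both values $\pm1$, with conditional error probability $\nu<1/2$ given either value. The class $\mathcal F=\operatorname{span}\{1,g\}$ has $I\equiv\mathbb R$, and its minimal $\phi$-risk is the binary entropy $H(\nu)$.

Consider a function that is nearly zero, with the wrong sign, on a set of probability just below $H(\nu)/\ln2$, and is very large, with the right sign, elsewhere. Its $\phi$-risk is at most $H(\nu)$. So no inequality of the form (3) can certify a risk below $H(\nu)/\ln2\ge\nu\log_2(1/\nu)$ for the minimizer. The transform certifies $3\nu$, for this class and for every convex class containing it.

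**Example 4 (Exponential loss).** Here $\rho_j=\infty$, but the same method finds the sharp rate. Let $g$ take values in $\{\pm1\}$ and have risk $\nu\in(0,1)$. Let $f$ minimize $R_\phi$ over a convex class containing $ag$, where $a=\frac12\ln(1/\nu)$. Differentiating along the segment from $f$ to $ag$, by monotone convergence, gives $\mathbf E[e^{-z}(aw-z)]\le0$. The integrand is always at least $-e^{-aw-1}$, and it is at least $a$ when $z\le0$ and $w=1$. Hence $aP(z\le0,w=1)\le e^{-a-1}+\nu e^{a-1}$, and

$$R(f)\le\nu+\frac{4\sqrt\nu}{e\ln(1/\nu)}.$$

By the argument of Example 3, inequalities of the form (3) give no better than $2\sqrt{\nu(1-\nu)}$.

The constant $4/e$ is sharp. In the construction with $j=0$ and $B=1$, take $s=a-1$, $b=a+1$, and $\sigma=1/a$, and let $a\to\infty$. Then $q\sim2e^{a-1}/a$ and $M\sim e^{2a}$, so $\nu(g)\sim e^{-2a}$ and $R(f)\sim2e^{-a-1}/a$.

## 4. ESTIMATION RATES

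Theorem 2 holds for every distribution, and in particular for the empirical distribution of an iid sample of size $n\ge2$. Only the 0–1 loss then needs to concentrate, so we need no bound on the functions in $\mathcal F$ and no modulus of convexity.

**Theorem 3.** Let $\phi$ satisfy the conditions for (5). Let $\mathcal F$ be a linear space of dimension $d\ge1$, and fix $g\in\mathcal F$ with $|g|\le B$. Suppose that $\hat f\in\mathcal F$ minimizes the empirical $\phi$-risk to within $\epsilon$. Put $\hat c_0=0$, and let $\hat c_1$ minimize the empirical risk of $\hat f-c$ over $c$. Then, with probability at least $1-\delta$,

$$R(\hat f-\hat c_j)\le\rho_j\nu(g)+C\Big(\sqrt{\nu(g)\,\xi}+\xi\Big),\qquad\xi=\epsilon+\frac{d\ln n+\ln(2/\delta)}{n},$$

where $C$ depends only on $\phi$ and $B$.

*Proof.* Write $\hat R$ and $\hat\nu$ for the empirical risk and the empirical margin error of $g$. By (5),

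$$\hat R(\hat f-\hat c_j)\le\rho_j\hat\nu+C\big(\sqrt{\hat\nu\epsilon}+\epsilon\big).$$

By Bernstein's inequality, $\hat\nu\le\nu(g)+C(\sqrt{\nu(g)\xi}+\xi)$ with probability at least $1-\delta/2$.

The classifiers $\operatorname{sign}(f-c)$ form a class of VC dimension at most $d+1$. By the relative deviation inequality of Vapnik and Chervonenkis (see Boucheron, Bousquet, and Lugosi 2005, sec. 5.1), with probability at least $1-\delta/2$ all of them satisfy $R\le\hat R+C(\sqrt{\hat R\xi}+\xi)$. Combining the three inequalities proves the theorem. ∎

## 5. CONCLUSIONS

Near-optimality in a convex class says more about a classifier than the value of its surrogate risk does. The transform $\Psi_{\mathcal G}$ measures this exactly, and it contains the ψ-transform bound as the case of a full step. When only the error of a bounded comparator is known, the best multiplicative guarantee is a ratio of two one-dimensional extrema of the derivative of the loss.

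Our optimality statements have two limits. Part 3 of Theorem 1 requires a convex loss, and it concerns the least favorable convex class containing the comparators; a particular class may behave better. The constants of Theorem 2 are sharp over all distributions. We have not determined them for a fixed covariate distribution, such as the uniform distribution on the cube.

## APPENDIX: PROOFS

### Proof of Lemma 1

Let $f_0=g$, and let $f_i(x)$ be the point of $I(x)$ nearest to the $i$th rational number. It lies between that number and $g(x)$, so $f_i$ is admissible by convexity of $\phi$.

The expression maximized in Definition 1 is continuous in $\alpha$ on $(-\infty,0]$ and on $(0,\infty)$. The points $f_i(x)$ are dense in the intersection of $I(x)$ with each of these half-lines. So $k_{\lambda,t,g}(x)$ is the supremum over $\alpha\in\{f_0(x),f_1(x),\dots\}$, and it is measurable.

The maximum over $i\le n$ is nonnegative, increases to $k_{\lambda,t,g}$, and is attained by an admissible function pieced together from $f_0,\dots,f_n$. Monotone convergence shows that $\mathbf Ek_{\lambda,t,g}$ is at most the stated supremum. The reverse inequality is immediate. ∎

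### Proof of Lemma 2

Direct calculation gives $z'-z=\tilde\tau(w-z'/m)$. If $z'\le m$, or if $\phi$ is nonincreasing, then $-W(z')$ is a subgradient of $\phi$ at $z'$, and the claim is the subgradient inequality. Otherwise $B=1$ and $z'>m$. Then $w-z'/m<0$, so $z>z'>m$. Hence $\phi(z)\ge\phi(z')$, while $W(z')=0$. ∎

### Proof of Lemma 3

For part 1, we first show that

$$D_\tau e_j(\zeta)\le u(\zeta+h)\le u(z'). \tag{A.1}$$

The second inequality is monotonicity. For $j=0$, the first holds because $D_\tau=u(h)$. For $j=1$ and $\zeta\ge0$, it holds by definition. For $j=1$ and $\zeta<0$,

$$D_\tau e_1(\zeta)=\max\{D_\tau/2,\ D_\tau-u(h-\zeta)\}. \tag{A.2}$$

Both terms are at most $u(h+\zeta)$, since $D_\tau\le u(h+\zeta)+u(h-\zeta)$ and $u(h-\zeta)\le u(h+\zeta)$.

If $w\ge1$, then $W(z')(w-z'/m)\ge u(z')$, and (A.1) suffices. If $w<1$, then $W(z')(w-z'/m)\ge u(z')-(B+1)W(z')$, so it suffices to show that

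$$D_\tau e_j(\zeta)+(B+1)W(z')-u(z')\le K_\tau. \tag{A.3}$$

This follows from (A.1) unless $(B+1)W(z')>K_\tau$, which we now assume. By the definition of $K_\tau$, we then have $z'=-s$ with $s>h$, so that $\zeta<0$. Moreover, $(B+1)W(-s)>K$.

For $j=0$, the left side of (A.3) equals $D_\tau+N_0(s)\le K$.

For $j=1$, every $\sigma\ge s$ has

$$U_1(\sigma)\ge(B+1)W(-s)-N>D.$$

The middle term does not depend on $\sigma$, so $D=\inf_{0\le\sigma<s}U_1(\sigma)\ge2u(s)$. Put $v=h-\zeta$, which lies in $[s,s+2h]$. Then $u(v)\le D/2$, and (A.2) gives $D_\tau e_1(\zeta)\le D-u(v)$. The left side of (A.3) is therefore at most

$$D-u(v)+(B-s/m)W(-s).$$

If $s\ge mB$, this is at most $D\le K$. Otherwise, since $W(-s)\le W(-v)$, it is at most

$$D-u(v)+(B-v/m)W(-v)+\frac{2h}{m}W(-v)=D+N_1(v)+\frac{2h}{m}W(-v)\le K_\tau.$$

For part 2, $K_\tau\to K$ by (6) and the continuity of $W$ at 0. To treat $D_\tau$, take any sequences $h_i\to0$ and $s_i\ge0$, and pass to a subsequence with $s_i\to s\in[0,\infty]$. The function $u$ is nonincreasing and right-continuous, hence lower semicontinuous. So if $s<\infty$,

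$$\liminf_i\{u(h_i-s_i)+ju(h_i+s_i)\}\ge U_j(s)\ge D.$$

If $s=\infty$, the lower limit is at least $\lim_{v\to\infty}u(-v)=\lim_{v\to\infty}U_j(v)\ge D$. Together with $D_\tau\le D$, this gives $D_\tau\to D$.

Finally, suppose that $\phi'$ is Lipschitz on $(-2m,m)$. Then $K_\tau-K=O(\tau)$ by (6), and $u$ is Lipschitz on $(-2m,\infty)$. So $u(h-s)+ju(h+s)\ge U_j(s)-O(h)$, uniformly in $0\le s<2m$. For $s\ge2m$, we have $u(h-s)\ge u(-m)=U_j(m)\ge D$. Hence $D-D_\tau=O(\tau)$. ∎
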